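# On the optimal Bayesian regret of Gaussian linear bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

The linear bandit with a Gaussian prior and a ball of actions is a basic model of Bayesian exploration with correlated arms. Its worst-case regret is well understood. The regret of the best policy for a *given* prior has been known only in special cases, and only up to constant or logarithmic factors. This paper characterizes that regret for an arbitrary prior mean, horizon and noise level.

When the effective rank of the prior is large compared with the logarithm of the dimension, we show that the optimal regret is $1+o(1)$ times the value of an explicit convex program, and we give a policy that attains it. When the effective rank is merely bounded away from one, the optimal regret has order
$$\sum_{i=1}^d\min\Big\{\frac{n\lambda_i}{s},\ \sigma\sqrt n+\frac{i\lambda_i}{s}\Big\}.$$
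Here $n$ is the horizon, $\sigma^2$ is the noise variance, $\lambda_1\ge\dots\ge\lambda_d$ are the eigenvalues of the prior covariance, and $s^2$ is the expected squared norm of the parameter. Thompson sampling attains this order. It is therefore a constant-factor approximation of the Bayes-optimal policy, with no dependence on the dimension and no logarithms.

## 1 Introduction

In a Gaussian linear bandit, a parameter $\theta\in\mathbb R^d$ is drawn from a known Gaussian prior. A learner repeatedly chooses an action $a$ in the unit ball and earns $\langle a,\theta\rangle$ plus Gaussian noise [4, 12, 16]. The posterior remains Gaussian, so inference is easy and the whole difficulty lies in planning.

The Bayes-optimal policy solves a dynamic program whose state is a mean vector and a covariance matrix. Index policies [6] do not apply, because the arms are correlated. The usual substitute is Thompson sampling, whose guarantees grow like $d\sqrt n$. Such guarantees do not say how far a policy is from the best one for the prior at hand. For example, take prior variances $\lambda_i=i^{-2}$, unit noise and $d=n$. The bounds in [16] then place the optimal regret somewhere between $\log n$ and the trivial order $n$. We therefore ask: **What is the smallest regret achievable under a given Gaussian prior, and which policies achieve it?**

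Our answer is that, in high dimension, the dynamic program reduces to a deterministic problem. An action splits into a component along the posterior mean and an orthogonal probe. To first order, its reward depends only on the length of the probe and the trace of the posterior covariance. The eigenvalues of the posterior precision evolve by interlacing, which is a system of linear constraints. The best schedule of probes is thus the solution of a convex program.

The main obstacle to a matching lower bound is that exploitation also yields information. The posterior mean moves in every round, and a policy that follows it explores at no charge. We show that this free information is essentially confined to logarithmically many directions.

### Our Contributions

- **Regret Characterization.** We determine the optimal regret to relative error $O((\log d/k)^{1/5})$, where $k$ is the effective rank of the prior. The error is uniform in the horizon, noise and prior mean. We also give a closed form that is correct up to absolute constants whenever $k\ge2$. In the example above, the optimal regret has order $n^{3/4}$.
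- **Optimal Algorithm.** Planned Spectral Exploration (PSE) solves one convex program with $nd$ variables and attains the optimal leading term.
- **A Competitive Guarantee for Thompson Sampling.** For $k\ge2$, unmodified Thompson sampling is within an absolute constant of the Bayes-optimal policy at every horizon.

### 1.1 Related Work

Rusmevichientong and Tsitsiklis [12] proved that the Bayesian regret on the sphere has order $d\sqrt n$ for an isotropic prior and a long horizon. Deshpande and Montanari [4] treated short horizons, up to constants in the reward. Their policy already combines the posterior mean with a shrinking orthogonal perturbation. Zhang, Hadiji and Combes [15] studied minimax rates on ellipsoids. Dimension-dependent bounds for Thompson sampling appear in [1, 11, 13]. Guha and Munagala [8] studied Thompson sampling as an approximation algorithm, for independent arms and the number of suboptimal pulls.

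Several of our tools have precedents. Interlacing spectra are the "eigensteps" of frame theory [2]. Our lower bounds discard the direction that carries the norm of $\theta$ and argue in its orthogonal complement, as in [12] and, for a Gaussian population of agents, in [10]. Gouverneur et al. [7] exploit pairs of consecutive actions in a variant of Thompson sampling that updates every second round. Our covariance recursion resembles the residual recursion for randomly pivoted Cholesky [3]. Two further works are closest to ours.

Zhu, Duchi and Van Roy [16] consider centered priors with general covariance $\Sigma$. They bound the regret of Thompson sampling by $\tilde O(\sigma d\sqrt n+\sqrt d\operatorname{tr}\Sigma^{1/2})$. They prove a lower bound of order $\sigma d\sqrt n$ for long horizons, and a burn-in lower bound of order $\sum_{i\ge2}\min\{i-1,n\}\lambda_i/s$. They note that the latter does not match their upper bound instance by instance. We show that it is the correct burn-in term, find the term that must accompany it at every horizon, and prove the matching upper bound.

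Singhvi, Zou and Bhattacharjee [14] compute the exact Bayesian regret for an isotropic prior when $n$ is proportional to $d$ and each round offers fresh random candidate actions. In that model all policies learn at the same first-order rate, and greedy play is optimal. On a fixed ball the policy controls what it learns, so the trade-off between exploration and exploitation must be solved.

## 2 Problem Formulation

Let $d\ge2$ and $\theta\sim\mathcal N(\mu,\Sigma)$, where $\Sigma$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_d>0$. In round $t=0,\dots,n-1$, the learner chooses $a_t$ with $|a_t|\le1$ and observes $\langle a_t,\theta\rangle+\sigma\eta_t$. The $\eta_t$ are independent standard Gaussians and $\sigma>0$. An ellipsoid $\{La:|a|\le1\}$ reduces to this case on replacing $\theta$ by $L^\top\theta$.

**Definition 1 (Bayesian regret).** The regret of a policy $\pi$ and the optimal regret are
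$$R(\pi)=\mathbb E\sum_{t<n}\big(|\theta|-\langle a_t,\theta\rangle\big),\qquad R^*=\inf_\pi R(\pi).$$
Policies may be randomized and may depend on $\mu,\Sigma,\sigma$ and $n$.

Let $\mathcal F_t$ contain everything observed or drawn before round $t$, and let $\mathbb E_t$ denote conditional expectation given $\mathcal F_t$. The posterior is $\mathcal N(m_t,\Sigma_t)$, where
$$\Sigma_t^{-1}=\Sigma^{-1}+\sigma^{-2}\sum_{j<t}a_ja_j^\top .$$
The process $s_t^2=\mathbb E_t|\theta|^2=|m_t|^2+\operatorname{tr}\Sigma_t$ is a martingale.

**Notations.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_p$ for the $L^p$ norm of a random variable. Put
$$s=s_0,\quad e_0=\operatorname{tr}\Sigma,\quad k=\frac{e_0}{\lambda_1},\quad \kappa=\frac k{k-1},\quad \varepsilon=\Big(\frac{1+\log\min\{n,d\}}k\Big)^{1/5},$$
$$\psi_i=\min\Big\{\frac{n\lambda_i}s,\ \sigma\sqrt n+\frac{i\lambda_i}s\Big\},\qquad \Psi=\sum_{i=1}^d\psi_i .$$
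The letter $C$ denotes an absolute constant that may change from line to line, and $\varepsilon_0$ is a sufficiently small absolute constant.

## 3 Main Results & Technical Overview

### 3.1 Algorithm Overview: Planned Spectral Exploration

Suppose the posterior covariance has trace $e$, so that $|m_t|^2$ is about $s^2-e$. Consider a unit action that follows $m_t$ apart from an orthogonal probe of squared length $u$. Its regret is about
$$\ell(u,e)=s-\sqrt{(1-u)(s^2-e)},\qquad u\in[0,1],\ e\in[0,s^2].$$
This motivates the following deterministic problem.

**Definition 2 (Plan).** A plan is a sequence of probes $x_0,\dots,x_{n-1}$ in the unit ball. Its energies, precisions and errors are
$$u_t=|x_t|^2,\qquad G_t=\Sigma^{-1}+\sigma^{-2}\sum_{j<t}x_jx_j^\top,\qquad e_t=\operatorname{tr}G_t^{-1}.$$
Its cost is $\sum_{t<n}\ell(u_t,e_t)$. Let $\mathcal V$ be the least cost of a plan.

We use the interlacing theorem and its converse [9, Section 4.3]. Let $G$ be real symmetric with eigenvalues $p_1\le\dots\le p_d$. Then $q_1\le\dots\le q_d$ are the eigenvalues of $G+zz^\top$ for some $z\in\mathbb R^d$ if and only if $p_1\le q_1\le p_2\le\dots\le p_d\le q_d$. Consequently, $\mathcal V$ is the value of
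$$\begin{aligned}
\text{minimize}\quad&\sum_{t<n}\ell\Big(u_t,\ \sum_i 1/p_{t,i}\Big)\\
\text{subject to}\quad&p_{0,i}=1/\lambda_i,\qquad p_{t,i}\le p_{t+1,i}\le p_{t,i+1},\\
&u_t=\sigma^2\sum_i(p_{t+1,i}-p_{t,i})\le1,
\end{aligned}\tag{P}$$
where $p_{t,d+1}=\infty$. The constraints are linear. The objective is convex, because the geometric mean of two nonnegative concave functions is concave.

PSE executes a near-optimal plan in batches. It adds to each probe a multiple of the posterior mean from the start of the batch. This destroys information in at most one direction per batch, and a short repair step restores it.

### 3.2 Main Results: Bayes-optimal Regret

The following statement combines Theorems 2, 3 and 4. We write TS for Thompson sampling.

**Theorem 1 (Characterization of the optimal regret).** For all $\mu,\Sigma,\sigma$ and $n$,
$$\frac{\Psi}{C\kappa}\le R^*\le R(\mathrm{TS})\le C\kappa^{1/4}\,\Psi .$$
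If moreover $\varepsilon\le\varepsilon_0$, then
$$(1-C\varepsilon)\,\mathcal V\le R^*\le R(\mathrm{PSE})\le(1+C\varepsilon)\,\mathcal V .$$

**Regret Characterization.** Call the $i$-th principal direction *active* if $(n-i)\lambda_i>s\sigma\sqrt n$. Each direction falls into one of three regimes.

| | Inactive | Active, $i\lambda_i\le s\sigma\sqrt n$ | Active, $i\lambda_i>s\sigma\sqrt n$ |
|---|---|---|---|
| Order of $\psi_i$ | $n\lambda_i/s$ | $\sigma\sqrt n$ | $i\lambda_i/s$ |

**In the first regime**, the direction is not worth learning, and the learner pays for its prior variance in every round. **In the second regime**, noise is the bottleneck, and the cost does not depend on the prior variance. **In the third regime**, the bottleneck is that a round reveals only one linear measurement. Direction $i$ waits about $i$ rounds for its turn.

**Remark 1 (The effective rank).** We have $\kappa\le2$ whenever no direction carries more than half of the prior variance. Some dependence on $\kappa$ is necessary. In the limiting one-dimensional case, take $\theta\sim\mathcal N(z,1)$ with $z>0$ and $n=1$, and let $\varphi$ be the standard normal density. Then $R(\mathrm{TS})=2\varphi(z)$ and $R^*\le2\varphi(z)/z^2$, while $\Psi=(1+z^2)^{-1/2}$.

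**Remark 2 (Thompson sampling is not first-order optimal).** Take $\Sigma=I$, $n=1$ and $|\mu|\to\infty$. Then $R(\mathrm{TS})\sim(d-1)/|\mu|$ and $R^*\sim(d-1)/(2|\mu|)$.

### 3.3 Basic Estimates

Write $g(e)=\ell(0,e)=e/(s+\sqrt{s^2-e})$. The function $\ell$ is nondecreasing in both arguments, and
$$\ell(u,e)=(1-\sqrt{1-u})\,s+\sqrt{1-u}\,g(e),\qquad \tfrac12\Big(su+\frac es\Big)\le\ell(u,e)\le su+\frac es. \tag{1}$$

**Lemma 1.** If $\varepsilon\le1$ and $0\le e\le e+\Delta\le s^2$, then $\ell(u,e+\Delta)\le(1+\varepsilon)\ell(u,e)+2\Delta/(\varepsilon s)$.

*Proof.* The denominators of $g(e)$ and $g(e+\Delta)$ are at least $s$ and differ by at most $\sqrt\Delta$. Hence $g(e+\Delta)\le(1+\sqrt\Delta/s)g(e)+\Delta/s$. Now use $\sqrt\Delta/s\le\varepsilon+\Delta/(\varepsilon s^2)$, the bound $g\le s$, and (1). ∎

**Lemma 2.** Let $G\succ0$, let $G^{-1}$ have eigenvalues $\gamma_1\ge\gamma_2\ge\cdots$, and let $D\succeq0$.

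(a) If $\operatorname{rank}D\le t$, then $\operatorname{tr}(G+D)^{-1}\ge\sum_{i>t}\gamma_i$.

(b) For $x>0$, we have $x\sigma^2\operatorname{tr}D+\frac nx\operatorname{tr}(G+D)^{-1}\ge\sum_i\min\{n\gamma_i/x,\ \sigma\sqrt n\}$.

*Proof.* Part (a) follows from interlacing. For (b), work in an eigenbasis of $G$, where $((G+D)^{-1})_{ii}\ge(1/\gamma_i+D_{ii})^{-1}$. Minimize $x\sigma^2w+\frac nx(1/\gamma_i+w)^{-1}$ over $w\ge0$. If $1/\gamma_i\ge\sqrt n/(x\sigma)$, the minimum is $n\gamma_i/x$. Otherwise it is $2\sigma\sqrt n-x\sigma^2/\gamma_i\ge\sigma\sqrt n$. ∎

Define
$$\Psi_1=\sum_i\min\{n\lambda_i/s,\sigma\sqrt n\},\qquad \Psi_2=\sum_i\min\{i,n\}\frac{\lambda_i}s=\sum_{t<n}\sum_{i>t}\frac{\lambda_i}s .$$
Term by term, $\max\{\Psi_1,\Psi_2\}\le\Psi\le\Psi_1+\Psi_2$. Lemma 2 and (1) give $\mathcal V\ge\frac12\max\{\Psi_1,\Psi_2\}$. Also $\psi_i\ge(\lambda_i/\lambda_1)\psi_1$ and $\Psi_2\ge(e_0/s)\sum_{t<n}(1-t/k)_+$. Therefore
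$$\Psi\le4\mathcal V,\qquad \psi_1\le\frac\Psi k,\qquad \frac{e_0}s\le\frac{2\Psi}{\min\{n,k\}}. \tag{2}$$

**Lemma 3.**

(a) If $X$ is a sum of squares of Gaussian variables, not necessarily centered, then $\mathbb EX^2\le3(\mathbb EX)^2$ and $\|X\|_6\le C\,\mathbb EX$.

(b) $\operatorname{Var}|\theta|^2\le4s^4/k$.

(c) $\big\||\theta|^{-1}\big\|_{3/2}\le C\kappa^{1/4}/s$.

*Proof.* Part (a) holds for one square and extends by Minkowski's inequality. For (b), the variance equals $2\operatorname{tr}\Sigma^2+4\mu^\top\Sigma\mu\le4\lambda_1s^2$, and $\lambda_1\le s^2/k$.

For (c), we have $\sum_{i<j}\lambda_i\lambda_j\ge e_0^2/(2\kappa)$. Thus, for $z>0$,
$$\mathbb E\exp(-z|\theta|^2)\le\prod_i(1+2z\lambda_i)^{-1/2}\le\frac{\sqrt{\kappa/2}}{ze_0}.$$
Taking $z=x^{-2}$ gives $\mathbb P(|\theta|\le x)\le2\sqrt\kappa\,x^2/e_0$. Hence $\||\theta|^{-1}\|_{7/4}\le C\kappa^{1/4}/\sqrt{e_0}$. Finally,
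$$\frac s{|\theta|}\le1+\frac{\sqrt{e_0}+|\theta-\mu|}{|\theta|}.$$
Apply Hölder's inequality with $\frac23=\frac2{21}+\frac47$, and use (a) for the numerator. ∎

## 4 Information-Theoretic Lower Bound

**Theorem 2 (Lower bound on the Bayesian regret).** Every policy $\pi$ satisfies:

(i) $R(\pi)\ge C^{-1}\sum_{i\ge2}\psi_i\ge\Psi/(C\kappa)$.

(ii) If $\varepsilon\le\varepsilon_0$, then $R(\pi)\ge(1-C\varepsilon)\mathcal V$.

Part (i) removes a single direction, that of the average action. The policy pays for all the information it collects in the remaining directions.

Part (ii) must also keep track of when information arrives. We divide time into logarithmically many blocks and measure each action against the posterior mean at the *end* of its block. After removing these few directions, a trajectory of the policy becomes a plan. With high probability, the cost of this plan is essentially a lower bound on the sum of the conditional regrets along the trajectory. The removed directions can then be learned separately at negligible cost.

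## 5 Proof of Theorem 2

By conditioning on its internal randomness, we may assume that the policy is deterministic. Then $a_t$ is $\mathcal F_t$-measurable.

### 5.1 The bound up to constants

For $|a|\le1$, we have $|\theta|-\langle a,\theta\rangle\ge\frac{|\theta|}2\big|a-\theta/|\theta|\big|^2$. Let $\bar a$ be the average action, and let $\Pi$ be an $\mathcal F_n$-measurable orthogonal projection of rank $d-1$ with $\Pi\bar a=0$. Expanding the sum of squares around $\bar a$ and then projecting gives
$$\sum_{t<n}\big(|\theta|-\langle a_t,\theta\rangle\big)\ge\frac{|\theta|}2\sum_{t<n}|\Pi a_t|^2+\frac{n|\Pi\theta|^2}{2|\theta|}. \tag{3}$$

Given $\mathcal F_n$, the Paley–Zygmund inequality and Lemma 3(a) show that $|\Pi\theta|^2\ge\frac12\operatorname{tr}(\Pi\Sigma_n\Pi)$ with probability at least $1/12$. Also $\mathbb P(|\theta|>5s)\le1/25$. So with probability at least $1/24$, this lower bound holds and $|\theta|\le5s$.

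Let $G$ and $D$ be the compressions of $\Sigma^{-1}$ and $\sigma^{-2}\sum_{t<n}a_ta_t^\top$ to the range of $\Pi$. The compression of an inverse dominates the inverse of the compression, so $\operatorname{tr}(\Pi\Sigma_n\Pi)\ge\operatorname{tr}(G+D)^{-1}$. By Cauchy interlacing, the eigenvalues of $G^{-1}$ satisfy $\gamma_i\ge\lambda_{i+1}$. Applying Lemma 2(b) with $x=|\theta|$ in (3) yields
$$R(\pi)\ge C^{-1}\sum_{i\ge2}\min\{n\lambda_i/s,\sigma\sqrt n\}.$$

Now consider a single round $t$, with an $\mathcal F_t$-measurable $\Pi$ satisfying $\Pi a_t=0$. Its regret is at least $|\Pi\theta|^2/(2|\theta|)$. The same argument, using Lemma 2(a), bounds its expectation below by $C^{-1}\sum_{i>t+1}\lambda_i/s$. Summing over $t$ gives
$$R(\pi)\ge C^{-1}\sum_{i\ge2}\min\{i-1,n\}\lambda_i/s .$$
For $\mu=0$, this is the burn-in bound of [16]. Adding the two bounds and using (2) proves (i).

### 5.2 Blocks and the precision cap

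The constructions in this subsection also serve the algorithm. Assume $\varepsilon\le\varepsilon_0$, and note that $k\varepsilon^5\ge1$. Set
$$T_0=\max\Big\{1,\frac{\varepsilon\mathcal V}s\Big\},\qquad T_1=\Big\lceil\frac d\varepsilon+\frac{4\mathcal V}{\varepsilon^2s}\Big\rceil .$$
Partition $\{0,\dots,n-1\}$ into the following blocks, discarding empty ones:

- the first block $\{t<T_0\}$;
- the middle blocks $\{t<T_1:T_0(1+\varepsilon)^j\le t<T_0(1+\varepsilon)^{j+1}\}$ for $j\ge0$;
- the last block $\{t\ge T_1\}$.

Write $t^-$ and $t^+$ for the first and last index in the block of $t$. Let $J$ be one more than the number of blocks. Since $T_0\ge1$ and $T_1/T_0\le6d/\varepsilon^3\le6d^2$,
$$J\le C\,\frac{1+\log\min\{n,d\}}\varepsilon=C\varepsilon^4k. \tag{4}$$
In particular, $J<d$.

A *batched plan* is a sequence of at least $n$ probes, divided into consecutive batches. Its *batched cost* charges each probe $\ell(u,e)$, where $u$ is its energy and $e$ is the error at the start of its batch. This is at least the ordinary cost of the sequence.

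**Lemma 4 (Batching).** Suppose a plan has $W:=\sum_{t<n}\ell(u_t,e_{t^+})\le2\mathcal V$. Then there is a batched plan with at most $J$ batches, the same matrix $\sum_tx_tx_t^\top$, and batched cost at most $W+C\varepsilon\mathcal V$. The same holds for plans in a subspace spanned by eigenvectors of $\Sigma$, with traces taken over that subspace.

*Proof.* Keep the first and middle blocks as batches. By (1), replacing $e_{t^+}$ with $e_{t^-}$ adds at most $g(e_{t^-})-g(e_{t^+})$ in round $t$.

*First block.* Either it is a singleton and adds nothing, or it has at most $2\varepsilon\mathcal V/s$ rounds and adds at most $2\varepsilon\mathcal V$.

*Middle blocks.* For each level $z\ge0$, at most one block satisfies $g(e_{t^+})\le z<g(e_{t^-})$. Such a block has at least two elements. If it is a middle block, its size is therefore at most $2(t^+-t^-)\le2\varepsilon t^-$. Each of the $t^-$ earlier rounds $j$ has $g(e_{j^+})>z$. Integrating over $z$ shows that the middle blocks add at most $2\varepsilon\sum_jg(e_{j^+})\le2\varepsilon W$.

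*Last block.* Suppose it is nonempty, and let $U$ be its total energy. By (1), $U\le2W/s\le4\mathcal V/s$. Diagonalize its sum of outer products and split the eigenvalues into pieces. This expresses the same matrix through at most $d+U/\varepsilon\le\varepsilon T_1$ probes, each of energy at most $\varepsilon$. Use these as one batch, followed by a batch of $n-T_1$ zero probes.

The earlier rounds give $T_1g(e_{T_1})\le W$, so $g(e_{n-1})\le g(e_{T_1})\le\varepsilon s$. By (1), the two new batches cost at most
$$\varepsilon W+(1+\varepsilon)sU/2+(n-T_1)g(e_{n-1}).$$
The last block contributed at least $(1-\varepsilon)sU/2+(n-T_1)g(e_{n-1})$ to $W$. The increase is at most $3\varepsilon W$. ∎

Next define the precision cap $P$ and the integer $M$ by
$$P=\begin{cases}0,&n\le\varepsilon^2k,\\ \sqrt n/(\varepsilon s\sigma),&n>\varepsilon^2k,\end{cases}\qquad M=\lceil\sigma^2P\rceil .$$

**Lemma 5 ($J$ directions are cheap).** With the convention $1/0=\infty$:

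(a) $Jn\min\{\lambda_1,1/P\}/(\varepsilon s)\le C\varepsilon\mathcal V$.

(b) If $P>1/\lambda_1$, then $JM\,\ell(\sigma^2P/M,e_0)\le C\varepsilon\mathcal V$.

*Proof.* If $P=0$, then $n\le k$, and (2) gives $n\lambda_1/s=ne_0/(ks)\le2\Psi/k$. If $P>0$, then
$$\frac ns\min\{\lambda_1,1/P\}=\min\{n\lambda_1/s,\ \varepsilon\sigma\sqrt n\}\le\psi_1\le\Psi/k.$$
Part (a) follows from (2) and (4).

If $P>1/\lambda_1$, then $n\lambda_1/s>\varepsilon\sigma\sqrt n$, so $s\sigma^2P=\sigma\sqrt n/\varepsilon\le\psi_1/\varepsilon^2$. Also $n>\varepsilon^2k$, so $e_0/s\le2\Psi/(\varepsilon^2k)$. By (1) and $e_0\le s^2$,
$$M\ell(\sigma^2P/M,e_0)\le2s\sigma^2P+e_0/s\le4\Psi/(\varepsilon^2k).$$
Apply (2) and (4) again. ∎

### 5.3 The sharp bound

**Step 1: From regret to the loss $\ell$.** For each block, choose a unit vector $v$ with $m_{t^+}=|m_{t^+}|v$. For $t$ in that block, put $x_t=a_t-\langle a_t,v\rangle v$ and $u_t=|x_t|^2$. Define
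$$e_t'=\operatorname{tr}\Sigma_t-\|\Sigma_t\|,\qquad \rho_t^2=|m_t|^2+e_t'=s_t^2-\|\Sigma_t\| .$$
The Gaussian Poincaré inequality bounds the posterior variance of $|\theta|$ by $\|\Sigma_t\|$. Hence $\mathbb E_t|\theta|\ge\rho_t$. Conditioning the regret of round $t$ on $\mathcal F_{t^+}$ gives $R(\pi)\ge\mathbb E\sum_tL_t$, where
$$L_t=\rho_{t^+}-\sqrt{1-u_t}\,|m_{t^+}|=(1-\sqrt{1-u_t})\rho_{t^+}+\frac{\sqrt{1-u_t}\;e'_{t^+}}{\rho_{t^+}+\sqrt{\rho_{t^+}^2-e'_{t^+}}}\ge0.$$

Let $\mathcal E$ be the event $\max_{t<n}|s_t^2-s^2|\le\varepsilon^2s^2/2$. Doob's inequality and Lemma 3(b) give $\mathbb P(\mathcal E)\ge1-16/(k\varepsilon^4)\ge1-16\varepsilon$. Since $\|\Sigma_t\|\le s^2/k\le\varepsilon^5s^2$, on $\mathcal E$ we have $|\rho_t^2-s^2|\le\varepsilon^2s^2$.

On this event, replacing $\rho_{t^+}$ by $s$ changes each of the two terms in the denominator of $L_t$ by at most $\varepsilon s$. Comparing with (1), we obtain
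$$L_t\ge(1-2\varepsilon)\,\ell(u_t,e'_{t^+})\qquad\text{on }\mathcal E. \tag{5}$$

**Step 2: From a trajectory to a plan.** Fix a trajectory. Let $p_{t,1}\le\dots\le p_{t,d}$ be the eigenvalues of $G_t=\Sigma^{-1}+\sigma^{-2}\sum_{j<t}x_jx_j^\top$.

The quadratic forms $G_t$ and $\Sigma_t^{-1}$ agree on the orthogonal complement of the $J-1$ block directions. By Courant–Fischer, the $i$-th smallest eigenvalue of $\Sigma_t^{-1}$ is at most $p_{t,i+J-1}$ for $i\le d-J+1$. Thus
$$e_t'\ge\hat e_t:=\sum_{i>J}1/p_{t,i}.$$

The array $(p_{t,i})_{i>J}$ interlaces and starts at $(1/\lambda_i)_{i>J}$. It is therefore realized by a plan in the span of the last $d-J$ eigenvectors of $\Sigma$. This plan has errors $\hat e_t$ on that subspace and energies $\hat u_t\le u_t$. Put $W=\sum_t\ell(\hat u_t,\hat e_{t^+})$. By (5), $\sum_tL_t\ge(1-2\varepsilon)W$ on $\mathcal E$.

**Step 3: Restoring the removed directions.** We claim that $W\ge(1-C\varepsilon)\mathcal V$ on every trajectory. We may assume $W\le2\mathcal V$. Lemma 4 then gives a sequence of at least $n$ probes in the same subspace, with ordinary cost at most $W+C\varepsilon\mathcal V$.

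If $P>1/\lambda_1$, prepend $M$ probes of energy $\sigma^2P/M$ along each of the first $J$ eigenvectors. By Lemma 5(b), these cost at most $C\varepsilon\mathcal V$. Whether or not we prepend them, the first $J$ directions contribute at most $J\min\{\lambda_1,1/P\}$ to every later error.

Keep only the first $n$ probes. The result is a plan in $\mathbb R^d$, so Lemmas 1 and 5(a) give
$$\mathcal V\le(1+\varepsilon)(W+C\varepsilon\mathcal V)+C\varepsilon\mathcal V .$$
This proves the claim. Hence $R(\pi)\ge(1-16\varepsilon)(1-2\varepsilon)(1-C\varepsilon)\mathcal V$, which is (ii). ∎

## 6 Algorithm: Planned Spectral Exploration

For a unit vector $v$ and a probe $x$ with $|x|\le1$, define
$$c_v(x)=\sqrt{1-|x|^2+\langle v,x\rangle^2}-\langle v,x\rangle,\qquad a_v(x)=x+c_v(x)v .$$
Then $|a_v(x)|=1$, $|c_v(x)|\le2$ and $\langle a_v(x),v\rangle\ge\sqrt{1-|x|^2}$. Also $a_v(0)=v$.

> **Algorithm 1: Planned Spectral Exploration (PSE)**
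>
> *Before play:*
>
> 1. Solve (P), obtaining an array $(p_{t,i})$.
> 2. Keep the indices $i$ with $1/\lambda_i<P$, and replace their entries by $\min\{p_{t,i},P\}$. Realize this interlacing array by probes in the span of the corresponding eigenvectors. If no index is kept, all probes are zero.
> 3. Convert this plan into a batched plan using Lemma 4.
>
> *For each batch, stopping once $n$ rounds have been played:*
>
> 4. Let $v$ be the direction of the current posterior mean, or any unit vector if that mean is zero.
> 5. Play $a_v(x_t)$ for each probe $x_t$ in the batch.
> 6. If $P>1/\lambda_1$, put $c_t=c_v(x_t)$ and $w=\sum_tc_tx_t/(\sum_tc_t^2)^{1/2}$, with sums over the batch and $w=0$ if all $c_t$ vanish. Play each of $a_v(w/\sqrt M)$ and $v$ exactly $5M$ times.

**Theorem 3.** If $\varepsilon\le\varepsilon_0$, then PSE is well defined and $R(\mathrm{PSE})\le(1+C\varepsilon)\mathcal V$.

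The cap in line 2 prevents the plan from spending much energy in any single direction. This is what makes the repair in line 6 cheap.

If a constant factor is acceptable, no planning is needed. Thompson sampling draws $\xi_t\sim\mathcal N(m_t,\Sigma_t)$ and plays $\xi_t/|\xi_t|$.

**Theorem 4.** For all $\mu,\Sigma,\sigma$ and $n$, we have $R(\mathrm{TS})\le C\kappa^{1/4}\Psi$.

The proof uses the fact that two consecutive Thompson samples are conditionally independent draws from the same posterior, even though an update occurs between them. Their difference is a centered Gaussian probe. Two potential functions, one for each active regime, convert the resulting variance reduction into a regret bound.

## 7 Regret Analysis

### 7.1 Proof of Theorem 3

**Lemma 6.** Let $\varepsilon\le\varepsilon_0$, and suppose that $\operatorname{tr}\Sigma_t\le e$ almost surely for a constant $e\le e_0$. Let $v$ be the direction of $m_t$. Let $x$ be $\mathcal F_t$-measurable with $|x|^2\le u$ for a constant $u\le1$. Then
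$$\mathbb E\big[|\theta|-\langle a_v(x),\theta\rangle\big]\le(1+C\varepsilon)\,\ell(u,e).$$

*Proof.* The left side is at most
$$\mathbb E|\theta|-\sqrt{1-u}\,\mathbb E|m_t|\le(1-\sqrt{1-u})s+\sqrt{1-u}\;\mathbb E[s_t-|m_t|].$$
By (1), it suffices to show that $\mathbb E[s_t-|m_t|]\le(1+C\varepsilon)g(e)$. We start from $s_t-|m_t|\le e/(s_t+|m_t|)$.

Let $\mathcal B=\{s_t^2<(1-\varepsilon^2)s^2\}$. Outside $\mathcal B$, the denominator is at least $s+\sqrt{s^2-e}-2\varepsilon s$, so the ratio is at most $g(e)/(1-2\varepsilon)$.

Lemma 3(b) gives $\mathbb P(\mathcal B)\le4\varepsilon$ and $\mathbb P(s_t\le s/2)\le C/k$. Jensen's inequality gives $1/s_t\le\mathbb E_t|\theta|^{-1}$. Since $\kappa\le2$, Lemma 3(c) and Hölder's inequality yield
$$\mathbb E[\mathbf 1_{\mathcal B}/s_t]\le\frac{8\varepsilon}s+\|1/s_t\|_{3/2}\,(C/k)^{1/3}\le\frac{C\varepsilon}s .$$
The contribution of $\mathcal B$ is thus at most $C\varepsilon e/s\le C\varepsilon g(e)$. ∎

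**The cap costs little.** Line 2 does not increase any energy. Let $\Delta_t$ be the increase in the error at time $t$.

Suppose $P>0$. Whenever an eigenvalue is altered, its old and new values are both at least $P$, and the new value is at least $p_{0,i}$. By (1), $\sum_tu_t\le2\mathcal V/s$. Hence
$$\Delta_t\le\frac{\sum_i(p_{t,i}-p_{0,i})}{P^2}\le\frac{2\mathcal V}{s\sigma^2P^2}=\frac{2\varepsilon^2s\mathcal V}n .$$
If $P=0$, Lemma 2(a) and (2) give $\Delta_t\le n\lambda_1\le\varepsilon^2e_0\le8\varepsilon^2s\mathcal V/n$.

By Lemma 1, the capped plan costs at most $(1+C\varepsilon)\mathcal V\le2\mathcal V$. Its quantity $W$ is no larger than its cost, so Lemma 4 applies. The batched plan has batched cost at most $(1+C\varepsilon)\mathcal V$. Because of the cap, it also satisfies
$$\sum_tx_tx_t^\top\preceq\sigma^2PI. \tag{6}$$

**The posterior keeps up with the plan.** We claim that at the start of every batch, the posterior precision dominates the planned precision. If $P\le1/\lambda_1$, all probes vanish and the claim is immediate.

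Otherwise, fix a batch and let $\gamma^2=\sum_tc_t^2$. Completing the square gives
$$\sum_ta_v(x_t)a_v(x_t)^\top=\sum_tx_tx_t^\top-ww^\top+(w+\gamma v)(w+\gamma v)^\top .$$
By (6) and Cauchy–Schwarz, $|w|^2\le\sigma^2P\le M$. So $a=a_v(w/\sqrt M)$ is well defined. We have $w/\sqrt M=a-cv$ with $|c|\le2$, and Cauchy–Schwarz gives
$$ww^\top\preceq5M(aa^\top+vv^\top).$$
Line 6 therefore restores the missing term. The claim follows by induction.

**Summing the regret.** Each round has nonnegative regret, so we may let all batches finish. Their starting times are deterministic, and every action in a batch is determined at its start. Apply Lemma 6 at those times.

The rounds of line 5 contribute at most $1+C\varepsilon$ times the batched cost. The rounds of line 6, when present, contribute at most $CJM\ell(\sigma^2P/M,e_0)$. This is at most $C\varepsilon\mathcal V$ by Lemma 5(b). ∎

### 7.2 Proof of Theorem 4

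We let Thompson sampling continue beyond round $n-1$ where convenient.

**Lemma 7 (Two-round variance reduction).** For every $\mathcal F_t$-measurable unit vector $v$,
$$\mathbb E_t\big[v^\top(\Sigma_t-\Sigma_{t+2})v\big]\ge\frac{(v^\top\Sigma_tv)^3}{3(\sigma^2s_t^2+\operatorname{tr}\Sigma_t^2)} .$$

*Proof.* Given $\mathcal F_{t+1}$, the sample $\xi_{t+1}$ has the same law as $\theta$. Thus, given $\mathcal F_t$, the pair $(\xi_t,\xi_{t+1})$ has the same law as $(\xi_t,\theta)$, which consists of two independent draws from $\mathcal N(m_t,\Sigma_t)$. In particular, $z=\xi_t-\xi_{t+1}$ has conditional law $\mathcal N(0,2\Sigma_t)$.

Cauchy–Schwarz gives
$$a_ta_t^\top+a_{t+1}a_{t+1}^\top\succeq\frac{zz^\top}{|\xi_t|^2+|\xi_{t+1}|^2}.$$
By the Sherman–Morrison formula, $v^\top(\Sigma_t-\Sigma_{t+2})v\ge X/Y$, where
$$X=(v^\top\Sigma_tz)^2,\qquad Y=\sigma^2(|\xi_t|^2+|\xi_{t+1}|^2)+z^\top\Sigma_tz .$$
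Cauchy–Schwarz and Lemma 3(a) now give
$$\mathbb E_t[X/Y]\ge\frac{(\mathbb E_tX)^2}{\mathbb E_t[XY]}\ge\frac{\mathbb E_tX}{3\,\mathbb E_tY}.$$
Finally, $\mathbb E_tX=2v^\top\Sigma_t^3v\ge2(v^\top\Sigma_tv)^3$ and $\mathbb E_tY=2\sigma^2s_t^2+2\operatorname{tr}\Sigma_t^2$. ∎

**Lemma 8 (Cumulative posterior variance).** Let $F(x)=\sum_i\min\{n\lambda_i,\ x\sigma\sqrt n+i\lambda_i\}$. For every Gaussian prior, Thompson sampling satisfies
$$\mathbb E\sum_{t<n}\operatorname{tr}\Sigma_t\le C\,F(s).$$

*Proof.* The active indices form an initial segment $1,\dots,r$. With $\tau=\sum_{i>r}\lambda_i$,
$$F(s)=n\tau+rs\sigma\sqrt n+\sum_{i\le r}i\lambda_i .$$
The case $r=0$ is immediate, so assume $r\ge1$. Let $B_t$ be the compression of $\Sigma_t$ to the span of the first $r$ eigenvectors of $\Sigma$, and put $b_t=\operatorname{tr}B_t$. Since $\Sigma_t\preceq\Sigma$, we have $\operatorname{tr}\Sigma_t\le b_t+\tau$.

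Let $O$ be the reflection that fixes this span and negates its complement. Since $\operatorname{tr}(\Sigma_tO\Sigma_tO)\ge0$, the off-diagonal blocks contribute no more to $\operatorname{tr}\Sigma_t^2$ than the diagonal blocks do. Hence $\operatorname{tr}\Sigma_t^2\le2\operatorname{tr}B_t^2+2\lambda_r\tau$.

Put $\nu_t^2=\sigma^2s_t^2+2\lambda_r\tau$. Let $\beta_1\ge\dots\ge\beta_r$ be the eigenvalues of $B_t$, with orthonormal eigenvectors $v_i$. Let $\delta_i=v_i^\top(B_t-B_{t+2})v_i\in[0,\beta_i]$. Lemma 7 gives
$$\mathbb E_t\delta_i\ge\frac{\beta_i^3}{9\max\{\nu_t^2,\operatorname{tr}B_t^2\}} . \tag{7}$$

*First potential.* Define $\Phi_t=\sum_{i\le j}\beta_i^{1/4}\beta_j^{3/4}$, which is nonincreasing in $t$. It is the value at $\beta$ of the symmetric concave function
$$\phi(y)=\sum_{i\le j}\min\{y_i^{1/4}y_j^{3/4},\ y_i^{3/4}y_j^{1/4}\}.$$
By Schur's theorem, the diagonal $(\beta_i-\delta_i)_i$ of $B_{t+2}$ in the basis $(v_i)$ is a convex combination of permutations of its eigenvalues. Therefore
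$$\Phi_{t+2}\le\phi(\beta-\delta)\le\sum_{i\le j}(\beta_i-\delta_i)^{1/4}\beta_j^{3/4}\le\Phi_t-\frac14\sum_{i\le j}\frac{\delta_i\beta_j}{\beta_i}.$$
Moreover, $\sum_{i\le j}\beta_i^2\beta_j\ge\frac12b_t\operatorname{tr}B_t^2$. So (7) gives
$$\mathbb E_t[\Phi_t-\Phi_{t+2}]\ge b_t/72\qquad\text{if }\operatorname{tr}B_t^2\ge\nu_t^2. \tag{8}$$

For the initial value, the weighted AM–GM inequality gives
$$\lambda_i^{1/4}\lambda_j^{3/4}\le\tfrac14\lambda_i(i/j)^{3/2}+\tfrac34\lambda_j(j/i)^{1/2}.$$
Since $\sum_{j\ge i}(i/j)^{3/2}\le3i$ and $\sum_{i\le j}(j/i)^{1/2}\le2j$, we obtain $\Phi_0\le\frac94\sum_{i\le r}i\lambda_i$.

*Second potential.* Define
$$h_t=\frac{r\nu_t}{\sqrt n},\qquad \Upsilon_t=\frac{n\,b_th_t}{b_t+h_t}.$$
The process $h_t$ is a supermartingale, and $b_t$ is nonincreasing. The function $nbh/(b+h)$ is jointly concave and increasing in both arguments. Thus $\Upsilon_t$ is a supermartingale.

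If $b_t\ge h_t$, the partial derivative of this function in $b$ is at least $r^2\nu_t^2/(4b_t^2)$. If $\operatorname{tr}B_t^2<\nu_t^2$, then (7) gives $\mathbb E_t[b_t-b_{t+2}]\ge b_t^3/(9r^2\nu_t^2)$. Bounding the function by its tangent plane yields
$$\mathbb E_t[\Upsilon_t-\Upsilon_{t+2}]\ge b_t/36\qquad\text{if }\operatorname{tr}B_t^2<\nu_t^2\text{ and }b_t\ge h_t. \tag{9}$$

*Combining the potentials.* The sum $Z_t=\Phi_t+\Upsilon_t$ is a nonnegative supermartingale. By (8) and (9), in all cases
$$b_t\le h_t+72\,\mathbb E_t[Z_t-Z_{t+2}].$$
Summing over $t<n$ and using $\Upsilon_0\le nh_0$ gives $\mathbb E\sum_{t<n}b_t\le145\,nh_0+144\,\Phi_0$. Finally,
$$nh_0\le rs\sigma\sqrt n+r\sqrt{2n\lambda_r\tau}\le rs\sigma\sqrt n+r^2\lambda_r+n\tau\le2F(s).$$
This proves the lemma. ∎

**From posterior variance to regret.** The conditional regret of round $t$ is
$$\mathbb E_t|\theta|-\langle\mathbb E_ta_t,m_t\rangle=\mathbb E_t\Big\langle\frac\theta{|\theta|},\,\theta-m_t\Big\rangle\le\operatorname{tr}\Sigma_t\cdot\mathbb E_t|\theta|^{-1}.$$
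For the inequality, apply Gaussian integration by parts to $\theta/\sqrt{|\theta|^2+\delta}$, whose Jacobian is symmetric and at most $I/|\theta|$. Then let $\delta\to0$. With $S=\sum_{t<n}\operatorname{tr}\Sigma_t$, Lemma 3(c) gives
$$R(\mathrm{TS})\le\mathbb E\big[S/|\theta|\big]\le C\kappa^{1/4}\|S\|_3/s. \tag{10}$$

It remains to bound the third moment, for which we use Garsia's argument [5]. Apply Lemma 8 at time $t$, with the posterior as the prior. Its eigenvalues are at most $\lambda_i$, and $F(s_t)\le(1+s_t^2/s^2)F(s)$. Hence
$$\mathbb E_t\sum_{t\le j<n}\operatorname{tr}\Sigma_j\le\mathbb E_tQ,\qquad Q=CF(s)\big(1+|\theta|^2/s^2\big).$$

Let $S_t=\sum_{j\le t}\operatorname{tr}\Sigma_j$, which is $\mathcal F_t$-measurable, and put $S_{-1}=0$. Then
$$S^3\le3\sum_{t<n}S_t^2\operatorname{tr}\Sigma_t=3\sum_{t<n}(S_t^2-S_{t-1}^2)\sum_{t\le j<n}\operatorname{tr}\Sigma_j .$$
Taking expectations gives $\mathbb ES^3\le3\,\mathbb E[S^2Q]$. Since $S$ is bounded, Hölder's inequality and Lemma 3(a) imply
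$$\|S\|_3\le3\|Q\|_3\le CF(s)=Cs\Psi .$$
Substituting in (10) proves Theorem 4. ∎

## 8 Conclusion

We characterized the Bayes-optimal regret of the Gaussian linear bandit on balls and centered ellipsoids, prior by prior. A convex program gives its leading term when the effective rank is large. A closed form gives its order when the effective rank is bounded away from one, and Thompson sampling attains that order.

Our bounds are not tight for priors that are nearly of rank one, where Remark 1 shows that the answer must take a different form. The exponent $1/5$ in the relative error has not been optimized. It also remains open which other action sets admit an efficient policy within a dimension-free factor of the Bayes optimum.
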